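# SQUIRE: Worst-Case Optimal Similarity Preservation for Structured Pruning with a Shared Seed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse federated learning (FL) over unreliable links can replace a lost model by the pruned model of a similar client. The resulting error depends on how well pruning keeps similar models similar. We determine how well this can be done when the allowed supports form an arbitrary downward-closed family of sets of at most $k$ weights.

A pruning rule whose random seed is shared by the clients has *error factor* $\alpha$ if its root-mean-square error is at most $\alpha$ times that of the best allowed model. It has *distortion* $K$ if it expands distances by at most $K$ in root mean square. For every $\alpha\ge2$, the smallest distortion that can be guaranteed for all such families, in all dimensions, is
$$\Theta\big(\max\{\sqrt k/\alpha,\ k^{1/4}\}\big).$$
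Deterministic rules cannot beat $\sqrt k$ in the worst case.

The upper bound is attained by a rule named SQUIRE, which uses fractional masks and takes exponential time. The lower bound holds for all rules, on specially constructed families. It is tight up to constants in very high dimension, and up to a factor $\log^{3/2}k$ already in dimension $k$. For matroid constraints on $d$ weights, which include $N{:}M$ and layer-wise budgets, a rule using $O(d^2)$ independence tests achieves $\alpha\le3$ and $K=O(\log d)$.

## I. Introduction

FL trains a model on data that remains at the clients [1]. In wireless deployments, clients must prune their models to fit the link, and some of the pruned models never arrive. The SAFARI framework of Mao *et al.* [2] treats both problems together. Each client uploads a sparse model, and the server fills every gap with the model of the most similar client that it did hear from.

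This design rests on the claim that similarity survives pruning. In [2], the claim takes the form of an assumption on gradient norms, supported by an approximate calculation for one pruning method. Norms alone do not control the distance between a missing model and its surrogate, and pruning can increase that distance by an arbitrary factor. For example, keeping the largest weight of $(1+\epsilon,1)$ and of $(1,1+\epsilon)$ gives orthogonal models.

The underlying question is whether a better pruning rule can avoid this. *Given a sparsity constraint, can clients prune accurately, without communicating, so that close models remain close?* We answer the question in the worst case over all sparsity constraints. Our results are the following.

- **A universal rule.** For every downward-closed family of supports of size at most $k$, and every $\alpha\ge2$, SQUIRE has error factor $\alpha$ and distortion $O(\max\{\sqrt k/\alpha,k^{1/4}\})$. It requires a shared seed and is not computationally efficient. The bound does not depend on the ambient dimension.
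- **A matching lower bound.** There are families on which no rule does better, whatever its running time. Hence $\alpha K=\Theta(\sqrt k)$ is the worst-case trade-off for $2\le\alpha\le k^{1/4}$, and accepting a larger error brings no further gain. The exact order is proved in very high dimension. A second construction loses only logarithms in dimension $k$.
- **An efficient rule for common budgets.** Every matroid constraint on $d$ weights admits error factor $3$ and distortion $O(\log d)$.
- **Consequences for lost updates.** If link failures are independent of the seed, the substitution error is at most $K$ times the dissimilarity of the dense models, with no additive pruning error.

Section II reviews the setting and earlier work, and Section III describes SQUIRE. Section IV states the main results, which Section V applies to unreliable communications. Section VI concludes. The proofs are in the Appendix. The paper is theoretical and reports no experiments.

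## II. Background and Related Work

### A. Federated Learning with Pruned Models

There are $m$ clients with objectives $\mathcal L_i:\mathbb R^d\to\mathbb R$, and the global objective is $\mathcal L=\frac1m\sum_i\mathcal L_i$. A transmitted model must lie in a set $\Sigma\subset\mathbb R^d$. The smallest possible pruning error for a model $x$ is the Euclidean distance
$$\delta(x)=\operatorname{dist}(x,\Sigma).$$

A *pruning rule* is a map $P:\mathbb R^d\to\Sigma$ that depends measurably on a random seed. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The rule has *error factor* $\alpha$ and *distortion* $K$ if, for all $x,y$,
$$\|P(x)-x\|_{L^2}\le\alpha\,\delta(x),\qquad \|P(x)-P(y)\|_{L^2}\le K\|x-y\|. \tag{1}$$
Both models in the second inequality are pruned with the same seed. Nearest-point pruning has $\alpha=1$ but generally $K=\infty$. A fixed mask has $K\le1$ but generally $\alpha=\infty$.

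### B. Practical Issues and Related Work

**Unreliable Communications.** Substitution by similar clients is studied in [2], and by Wang and Xu [3], who assume pairwise bounds on the differences between uploaded updates. Reweighting methods such as [4] handle unknown availability without substitution. We study how much pruning must enlarge pairwise differences.

**Stable Approximation.** Cohen *et al.* [5] study nonlinear approximation by deterministic Lipschitz maps. The closest general result to ours is due to Lee and Naor [6]. For any closed subset of Euclidean $\mathbb R^d$, their random partitions assign to each point a distribution on the subset. The assignment fixes the subset and is $O(\sqrt d)$-Lipschitz in first-moment transport distance. For sparsity constraints we obtain $O(k^{1/4})$, in mean square and under a single coupling. To our knowledge, neither this bound nor its optimality was known.

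**Stable Selection.** Stable soft-max functions are studied in [7]. For sampling $k$-subsets with prescribed marginals, Naor *et al.* [8] obtained Hamming stretch $O(\log k)$, and constant stretch follows from [9], [10]. These works concern a single cardinality constraint. Kumabe and Yoshida [11] give Lipschitz algorithms for particular graph problems, and Fleming and Yoshida [12] prove polynomial sensitivity lower bounds for approximating constraint satisfaction problems.

**Borrowed Tools.** Squared-cosine weights come from the spherical cubes of Kindler *et al.* [13]. Shared exponential clocks are a standard correlated-sampling device [14]. Our first lower bound uses $\mathbb Z_2$-homology covers, as in [15], and a martingale argument from [16]. The second combines a hash tree [17] with a Bloom filter [18], and its recursion on list sizes is related to [19]. The matroid rule builds on the random perturbation of weights used for spanning trees in [11].

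### C. Motivating Applications

**Hardware Budgets.** A global budget, one budget per layer, and $N{:}M$ sparsity are matroid constraints. Simultaneous budgets on the rows and columns of a weight matrix generally are not. Neither are group and tree sparsity [20].

**Packet Budgets.** If weights have different transmission costs, the supports that fit into a packet obey a knapsack constraint. If larger values need more bits, the budget may take the form $\sum_i\log(1+|x_i|)\le B$. SQUIRE covers both, with $k=d$ in the second case.

## III. Methods

### A. Core Concepts and Approach

**Quantize, Then Prune.** A client randomly rounds its magnitudes to a grid of width about $\tau$ and prunes the result. The law of the grid point changes appreciably only when $x$ moves a Euclidean distance of order $\tau$, in any dimension.

**Shrink Before Switching.** Rounding usually moves a point away from $\Sigma$, which makes a switch between two prunings expensive. We lower the grid point until it lies below $|x|$, and apply its pruning to a copy of $|x|$ that is lower still. A switch then moves the output by $O(\delta(x))$, *however coarse the grid is*. Switching contributes $\delta(x)/\tau$ to the distortion, while shrinking contributes $\tau\sqrt k/\delta(x)$ to the error factor. Their product is $\sqrt k$.

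**Intersect by a Race.** Shared clocks select one grid point. Its near rivals are also allowed to remove weights, at partial strength. Further removal never violates the constraint, and it makes the output continuous when the winner changes.

### B. The SQUIRE Algorithm

SQUIRE stands for Shrink, QUantize and Intersect by a RacE. Absolute values, inequalities, minima, maxima and positive parts of vectors are taken coordinatewise.

A *label* is a pair $\lambda=(h,z)$ with $h\in2^{\mathbb Z}$ and $z\in h\mathbb Z_{\ge0}^d$. Put $y_\lambda=(z-h\mathbf 1)_+$. Fix in advance a nearest point $s_\lambda\in\Sigma$ to $y_\lambda$ with $0\le s_\lambda\le y_\lambda$. Let $\phi(v)=\cos(\pi v/2)$ for $|v|\le1$, and $\phi(v)=0$ otherwise.

**Algorithm 1: SQUIRE**

**Input:** A model $x$ and parameters $\theta,\gamma\in(0,1]$.

**Shared seed:** Independent rate-one exponential variables $E_\lambda$, one per label.

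1. If $x\in\Sigma$, return $x$. Otherwise set $\tau=\theta\delta(x)$ and $b=(|x|-4\tau\mathbf 1)_+$.
2. Give the label $\lambda=(h,z)$ the probability
$$p_\lambda=\phi\big(\log_2(\tau/h)\big)^2\prod_{i=1}^d\phi\big((|x_i|-z_i)/h\big)^2.$$
3. Set $R_\lambda=E_\lambda/p_\lambda\in(0,\infty]$ and $R_*=\min_\lambda R_\lambda$. A minimizing label is the *winner*. Set
$$w_\lambda=\Big(1-\frac{R_\lambda/R_*-1}{\gamma}\Big)_+ .$$
4. With $c_\lambda=(b-s_\lambda)_+$, return
$$P(x)=\operatorname{sign}(x)\odot\Big(b-\max_\lambda w_\lambda c_\lambda\Big).$$

The output is $x\odot M$ for a mask $M\in[0,1]^d$. At most $2^{d+1}$ labels have positive probability.

## IV. Theoretical Analysis

**Notation.** The letters $c,C$ without subscripts denote positive absolute constants. A dot denotes differentiation along a line segment. We write
$$\Phi(k,\alpha)=\max\{\sqrt k/\alpha,\ k^{1/4}\}.$$

### A. Assumptions

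A nonempty closed set $\Sigma\subset\mathbb R^d$ is a *$k$-constraint* if it satisfies two conditions.

- **Bounded Support.** Every element has at most $k$ nonzero entries.
- **Closure under Shrinking.** If $x\in\Sigma$ and $|y|\le|x|$, then $y\in\Sigma$.

A *$k$-pattern* is a $k$-constraint that is a union of coordinate subspaces. Equivalently, it is specified by a downward-closed family of supports. Our upper bound holds for all $k$-constraints, and our lower bounds use only $k$-patterns.

### B. Similarity Preservation by SQUIRE

The first lemma bounds the motion of the race by the Fisher information of the label distribution.

**Lemma 1.** *Let $p$ be a probability vector on a finite set, depending on a real parameter and differentiable at the value considered. Put $I=\sum_{p_\lambda>0}\dot p_\lambda^2/p_\lambda$. For the weights in Step 3, the expected number of non-winners with $w_\lambda>0$ is at most $\gamma$, and*
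$$\mathbb E\sum_\lambda\dot w_\lambda^2\le 8I/\gamma .$$

**Lemma 2.** *Let $\Sigma$ be a $k$-constraint and $x\notin\Sigma$. The numbers $p_\lambda$ sum to one. Almost everywhere along a segment avoiding $\Sigma$, we have $I\le61\|\dot x\|^2/\tau^2$. If $p_\lambda>0$, then*
$$\|c_\lambda\|\le\delta(x),\qquad \big\||x|-\min(b,s_\lambda)\big\|\le\delta(x)+10\tau\sqrt k . \tag{2}$$

The first bound in (2) does not involve $\tau$. This is where closure under shrinking improves on the theory for general sets.

**Theorem 1.** *For every $k$-constraint in any dimension, SQUIRE takes values in $\Sigma$ and satisfies (1) with*
$$\alpha=1+10\theta\sqrt k+\sqrt\gamma,\qquad K=10\theta\sqrt k+\frac{25}{\theta\sqrt\gamma}.$$
*Consequently, every error factor $\alpha\ge2$ is achievable with $K\le C\,\Phi(k,\alpha)$. For $0<\varepsilon\le1$, error factor $1+\varepsilon$ is achievable with $K\le C\sqrt k/\varepsilon^2$.*

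**Remark 1.** Let $f$ be a 1-Lipschitz map from a $k$-constraint into any Banach space. Then $x\mapsto\mathbb Ef(P(x))$, with $\alpha=2k^{1/4}$, extends $f$ to $\mathbb R^d$ with Lipschitz constant $O(k^{1/4})$. In particular, the $O(\sqrt d)$ extension bound of [6] improves to $O(d^{1/4})$ for all closed sets that are closed under shrinking.

### C. Optimality

**Theorem 2.** *Let $k\ge2$ and $\alpha\ge1$.*

*(a) In some finite dimension there is a $k$-pattern on which every rule with error factor $\alpha$ has $K\ge c\,\Phi(k,\alpha)$.*

*(b) In every dimension $d\ge k$ there is a $k$-pattern on which every rule with error factor $\alpha$ has $K\ge c\,\Phi(k,\alpha)/\log^{3/2}k$.*

The rules in Theorem 2 may use unlimited computation and need not be masks. Together, Theorems 1 and 2(a) show that the optimal worst-case distortion is $\Theta(\Phi(k,\alpha))$ for all $\alpha\ge2$.

**Comparison with Deterministic Pruning.** A standard topological argument shows why the seed is needed. Let $\Sigma$ be the $k$-sparse vectors in $\mathbb R^{k+1}$, and let $P$ be deterministic with finite $\alpha$ and $K$. Then $P$ is continuous and fixes $\Sigma$.

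If $P$ had no zero on the probability simplex, then $x\mapsto|P(x)|/\|P(x)\|_1$ would retract the simplex onto its boundary, which is impossible. So $P(x)=0$ for some $x$ in the simplex. Let $y$ be $x$ with its smallest entry removed. Then
$$\|P(x)-P(y)\|=\|y\|\ge\sqrt k\,\|x-y\|.$$
Independent seeds do not help, because the distortion inequality at $x=y$ would force the output to be deterministic.

### D. Matroid Budgets

The hard patterns of Theorem 2 are specially constructed. Budgets with an exchange property are much easier.

**Theorem 3.** *Let $d\ge2$, and let the allowed supports be the independent sets of a matroid on $[d]$. There is a rule with error factor $3$ and distortion $C\log d$, computable with one sort and $O(d^2)$ independence tests.*

## V. Consequences for Unreliable Communications

Let $i'$ denote the surrogate of client $i$, with $i'=i$ if its upload arrives. Each round uses a fresh seed. We assume that this seed is independent of the models being pruned and of that round's surrogates. The second condition holds if link failures are independent of the seed and surrogates are chosen from the similarities recorded in earlier rounds.

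**Corollary 1.** *Let $P$ have error factor $\alpha$ and distortion $K$.*

*(a) For given dense local models $x_1,\dots,x_m$ and given surrogates,*
$$\Big\|\frac1m\sum_iP(x_{i'})-\frac1m\sum_iP(x_i)\Big\|_{L^2}\le\frac Km\sum_i\|x_{i'}-x_i\|.$$

*(b) Suppose that $\mathcal L$ is $L$-smooth and $\|\nabla\mathcal L_i-\nabla\mathcal L_j\|\le\zeta_{ij}$ everywhere. Let the server keep a dense model and update it by*
$$x^{t+1}=x^t-\frac\eta m\sum_i\nabla\mathcal L_{i'}\big(P_t(x^t)\big).$$
*Let $\bar x^t$ be the run with perfect links, the same start and the same seeds. If $\frac1m\sum_i\zeta_{ii'}\le\zeta_t$ in round $t$, then*
$$\|x^T-\bar x^T\|_{L^2}\le\eta\sum_{t<T}(1+\eta LK)^{T-1-t}\zeta_t .$$

*(c) Suppose that an estimator $Q$ is given the seed, a dense model $x$ and a radius $\rho$. If $\|Q-P(y)\|_{L^2}\le K'\rho$ for all $x,\rho$ and all $y$ with $\|x-y\|\le\rho$, then $P$ has distortion $2K'$.*

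Neither (a) nor (b) contains an additive pruning error. Part (b) is a stability bound, and with $K=1$ it is the usual bound for dense training. By (c), the lower bounds of Theorem 2 also apply, within a factor of two, to every other way of predicting a missing model from a similar one.

## VI. Conclusion

With a shared seed and error factor $\alpha\ge2$, pruning to an arbitrary pattern of $k$ weights has optimal worst-case distortion $\Theta(\max\{\sqrt k/\alpha,k^{1/4}\})$. Similarity preservation therefore cannot be assumed for sparse models in general, although it holds up to a logarithm for matroid budgets.

Two questions remain. One is whether the optimal rate can be reached with polynomially many nearest-point computations. The other is whether the logarithmic loss in Theorem 2(b) can be removed.

## Appendix

### A. Proof of Lemma 1

The clocks $R_\lambda$ are independent exponentials whose rates $p_\lambda$ sum to one. For distinct labels $\lambda,\nu$,
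$$\Pr\big(\nu\text{ wins},\ R_\lambda<(1+\gamma)R_\nu\big)=\int_0^\infty p_\nu e^{-r}\big(1-e^{-\gamma p_\lambda r}\big)\,dr\le\gamma p_\nu p_\lambda. \tag{3}$$
Summing over $\lambda,\nu$ gives the first claim.

Ties have probability zero. The winner's weight is locally constant, as is the weight of any label with $R_\lambda>(1+\gamma)R_*$. Put $g_\lambda=\dot p_\lambda/p_\lambda$. On the event in (3) we have $R_\lambda/R_\nu\le2$, so $|\dot w_\lambda|\le(2/\gamma)|g_\lambda-g_\nu|$. Therefore
$$\mathbb E\sum_\lambda\dot w_\lambda^2\le\frac4\gamma\sum_{\lambda,\nu}p_\lambda p_\nu(g_\lambda-g_\nu)^2\le\frac{8I}\gamma.\qquad\blacksquare$$

### B. Proof of Lemma 2

**Monotonicity.** We have $\delta(x)=\delta(|x|)$. If $y\ge0$ and $s\in\Sigma$, then $\min(s_+,y)$ lies in $\Sigma$ and is at least as close to $y$ as $s$ is. This justifies the choice of $s_\lambda$.

Let $s^*$ be a nearest point to $|x|$ with $0\le s^*\le|x|$. For $0\le y\le|x|$,
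$$0\le y-\min(y,s^*)\le|x|-s^*, \tag{4}$$
and hence $\delta(y)\le\delta(x)$.

**Bounding the Fisher information.** For every real $v$, the numbers $\phi(v-n)^2$, $n\in\mathbb Z$, sum to one. Their Fisher information in $v$ is at most $\pi^2$.

Thus $p$ is the law obtained by drawing $h$ and then drawing the $z_i$ independently. The score of each $z_i$ has conditional mean zero, so the informations add. Since $\delta$ is 1-Lipschitz, $|\dot\tau|\le\theta\|\dot x\|$. Every possible $h$ lies in $(\tau/2,2\tau)$. It follows that
$$I\le\pi^2\Big(\frac{\dot\tau}{\tau\ln2}\Big)^2+\frac{4\pi^2\|\dot x\|^2}{\tau^2}\le\frac{61\|\dot x\|^2}{\tau^2}.$$

**Bounding the switching size.** If $p_\lambda>0$, then $\big||x_i|-z_i\big|<h<2\tau$ for every $i$. Hence $b\le y_\lambda\le|x|$, and
$$\|c_\lambda\|\le\|y_\lambda-s_\lambda\|=\delta(y_\lambda)\le\delta(x).$$

**Bounding the error.** Let $J$ be the union of the supports of $s_\lambda$ and $s^*$, so that $|J|\le2k$. Both $s_\lambda$ and $\min(y_\lambda,s^*)$ vanish outside $J$. The optimality of $s_\lambda$ and (4) therefore give
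$$\|(y_\lambda-s_\lambda)_J\|\le\|(|x|-s^*)_J\|.$$
The entries of $|x|-y_\lambda$ lie in $[0,4\tau]$, and $|x|-s_\lambda$ agrees with $|x|-s^*$ outside $J$. Hence
$$\big\||x|-s_\lambda\big\|\le\delta(x)+4\tau\sqrt{2k}.$$
Finally, $s_\lambda-\min(b,s_\lambda)$ has at most $k$ nonzero entries, each at most $4\tau$. Since $4+4\sqrt2<10$, this proves (2). $\blacksquare$

### C. Proof of Theorem 1

**Feasibility and error.** Let $x\notin\Sigma$. The winner $\nu$ has $w_\nu=1$, so
$$0\le b-\max_\lambda w_\lambda c_\lambda\le b-c_\nu=\min(b,s_\nu).$$
Thus $P(x)\in\Sigma$. Moreover,
$$\big\|\min(b,s_\nu)-|P(x)|\big\|^2\le\sum_{\lambda\ne\nu}w_\lambda^2\|c_\lambda\|^2.$$
By Lemmas 1 and 2, the right side has mean at most $\gamma\delta(x)^2$. The triangle inequality and (2) give the stated $\alpha$.

**Segments that meet $\Sigma$.** Suppose that $s\in[x,y]\cap\Sigma$. The error bound gives $\|P(x)-s\|_{L^2}\le(1+\alpha)\|x-s\|$, and likewise for $y$. Adding the two proves the distortion inequality, because $1+\alpha\le K$.

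**Segments that avoid $\Sigma$.** Only finitely many labels occur on such a segment, and for each seed $P$ is Lipschitz on it. By Minkowski's integral inequality, it suffices to bound $\|\dot P\|_{L^2}$ at almost every point.

At most $k+\delta(x)^2/(4\tau)^2$ entries of $|x|$ are at least $4\tau$. Therefore
$$\|\dot b\|\le\|\dot x\|+4\theta\|\dot x\|\sqrt{k+(4\theta)^{-2}}\le(2+4\theta\sqrt k)\|\dot x\|.$$

Almost everywhere, the derivative of a finite maximum equals the derivative of a term attaining it, and $\dot c_{\lambda,i}\in\{0,\dot b_i\}$. If $\lambda$ attains the maximum in coordinate $i$, then $|\dot P_i|\le|\dot b_i|+|\dot w_\lambda|c_{\lambda,i}$. Labels with $p_\lambda=0$ have $\dot w_\lambda=0$. So (2) gives
$$\|\dot P\|\le\|\dot b\|+\Big(\sum_\lambda\dot w_\lambda^2\|c_\lambda\|^2\Big)^{1/2}\le\|\dot b\|+\delta(x)\Big(\sum_\lambda\dot w_\lambda^2\Big)^{1/2}.$$
By the two lemmas, the last term has $L^2$ norm at most $\sqrt{488}\,\|\dot x\|/(\theta\sqrt\gamma)$. Since $\sqrt{488}<23$, the stated $K$ follows.

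**Choice of parameters.** For a target $\alpha\ge2$, take $\gamma=1/4$ and $\theta=\min\{\alpha,k^{1/4}\}/(40\sqrt k)$. For a target $1+\varepsilon$, take $\gamma=\varepsilon^2/4$ and $\theta=\varepsilon/(20\sqrt k)$. $\blacksquare$

### D. Proof of Theorem 2(a)

**Reductions for both parts.** A rule with a finite error factor fixes each point of $\Sigma$ almost surely. If $\Sigma\ne\{0\}$, this implies $K\ge1$. Comparing $x$ with a nearest point also shows that the rule has error factor $K+1\le2K$.

It therefore suffices to prove both parts with $\sqrt k/\alpha$ in place of $\Phi$. Indeed, for $\alpha>k^{1/4}$ we use the pattern built for the error factor $k^{1/4}$. Either $2K>k^{1/4}$, or the rule has that error factor. Whenever the claimed bound is at most an absolute constant, it follows from $K\ge1$ after decreasing $c$.

For part (a), put $s=\lfloor2^{-14}k\rfloor$ and $n=\lfloor s/(32\alpha^2)\rfloor$. We may assume that $n\ge1$.

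**A colored graph.** Let $G$ be a finite connected 3-regular graph of girth greater than $5k$. Such graphs exist for every girth [21]. We claim that its edges can be colored by $[k]$ so that:

> (F) For every set of fewer than $s/2$ colors, the edges with those colors form a forest whose components have fewer than $s$ edges.

Color the edges independently and uniformly. A connected set of $s$ edges is *bad* if it receives fewer than $s/2$ colors. This requires at least $s/2$ repetitions, so it has probability at most $2^s(s/k)^{s/2}\le64^{-s}$.

Each edge lies in at most $16^s$ connected sets of size $s$, since a spanning tree of such a set can be traversed in at most $2s$ steps in the 4-regular line graph. Each set therefore meets at most $s16^s$ sets, including itself.

The Lovász local lemma [22] states that events of probability at most $p$, each mutually independent of all but $\Delta$ others, can all be avoided if $ep(\Delta+1)\le1$. Here $ep(\Delta+1)\le es4^{-s}\le1$, so some coloring has no bad set. This bounds the components in (F), and the girth excludes cycles.

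**The pattern.** Fix a vertex $o$, and let $\partial$ be the boundary map from edge sets to vertex sets over $\mathbb F_2$. A *state* is a pair $u=(v,\sigma)$ with $\partial\sigma=v+o$. For each edge $vv'$, join $(v,\sigma)$ to $(v',\sigma+vv')$. The state graph is a finite 3-regular cover of $G$, so its girth also exceeds $5k$.

The coordinates of the model are the pairs $(j,S)$, where $j$ is a color and $S$ is a set of edges of that color. Let $\sigma_j$ be the part of $\sigma$ with color $j$. Define $x(u)$ as the indicator of the $k$ coordinates $(j,\sigma_j)$. Adjacent states satisfy $\|x(u)-x(u')\|^2=2$.

Choose a maximal set of vertices of $G$ at pairwise distance greater than $2n$. A state lying over one of these vertices is a *target*. Let $\Sigma$ consist of the vectors supported within the support of $x(a)$ for some target $a$. Every state is within $2n$ steps of a target, so $\delta(x(u))^2\le2n$.

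Now fix a rule. For each seed and each state $u$, let $a(u)$ be the first target, in a fixed order, for which $\operatorname{supp}P(x(u))\subset\operatorname{supp}x(a(u))$. Let $f_j(u)$ be the entry of $P(x(u))$ at $(j,\sigma_j)$, clipped to $[0,1]$. If $u$ and $a(u)$ differ in color $j$, then $f_j(u)=0$. For adjacent states $u,u'$,
$$\mathbb E\|\mathbf 1-f(u)\|^2\le2\alpha^2n,\qquad \mathbb E\|f(u)-f(u')\|^2\le2K^2+1. \tag{5}$$

Let $u_0,\dots,u_\ell$ be a simple random walk from a uniform state, independent of the seed, with $\ell=\lceil136s/n\rceil\le k$. Let $\mathcal C$ contain the colors of the traversed edges, together with every $j$ for which some $f_j(u_t)=0$. We bound $\mathbb E|\mathcal C|$ from both sides.

**A stable rule uses few colors.** For any real function $g$ on the states,
$$\mathbb E\max_{t\le\ell}\big(g(u_t)-g(u_0)\big)^2\le13\,\ell\,\mathbb E\big(g(u_1)-g(u_0)\big)^2. \tag{6}$$
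We recall the argument of [16]. Let $\mu(u)$ be the expected one-step change of $g$ from $u$, and set
$$D_t=g(u_{t+1})-g(u_t)-\mu(u_t),\qquad D'_t=g(u_t)-g(u_{t+1})-\mu(u_{t+1}).$$
By reversibility, these are martingale differences in forward and backward time, respectively. They satisfy
$$2\big(g(u_t)-g(u_0)\big)=\sum_{i<t}D_i-\sum_{i<t}D'_i-\mu(u_t)+\mu(u_0).$$
Maximize the absolute value of each term over $1\le t\le\ell$. In units of $\sqrt\ell\,\|g(u_1)-g(u_0)\|_{L^2}$, the four $L^2$ norms are at most $2,3,1,1$. The first two bounds use Doob's inequality, with the second sum written as a total minus a tail. This proves (6).

If $f_j(u_t)=0$, then $1\le2(1-f_j(u_0))^2+2(f_j(u_t)-f_j(u_0))^2$. Apply (6) for each color and each seed, and then use (5) and $K\ge1$. We obtain
$$\mathbb E|\mathcal C|\le\ell+4\alpha^2n+26\ell(2K^2+1)\le s/8+79\ell K^2. \tag{7}$$

**Few colors allow few targets.** Suppose that $|\mathcal C|<s/2$, and consider the forest given by (F). The edge sets of $u_t$ and $a(u_t)$ differ only within this forest. The boundary of their difference is the sum of their two vertices, so the difference is the forest path between those vertices. In particular, $a(u_t)$ is within distance $s$ of $u_t$ in the state graph.

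The projected walk and the vertices of all the targets $a(u_t)$ lie in one component. Each of these targets is determined by its vertex, since its edge set differs from that of $u_0$ by a forest path.

Let $N$ be the number of distinct targets $a(u_t)$. If $N\ge2$, the component contains at least $n$ edges in each of the disjoint radius-$n$ balls around their vertices. Hence $N\le s/n$, which also holds when $N=1$.

**The walk needs many targets.** For a fixed seed, let $B_a$ be the set of states $u$ within distance $s$ of $a$ that have $a(u)=a$. These sets are disjoint.

A walk of length at most $k$ from $B_a$ stays in the radius-$2k$ ball around $a$, which is a tree. A tree of maximum degree three has adjacency norm at most $2\sqrt2$. With $\beta=2\sqrt2/3$, this gives
$$\Pr(u_t\in B_a,\ u_{t'}\in B_a)\le\beta^{|t-t'|}\Pr(u_0\in B_a).$$
Let $Y$ count the ordered pairs $(t,t')$ for which $u_t$ and $u_{t'}$ lie in a common $B_a$. Then
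$$\mathbb EY\le(\ell+1)\frac{1+\beta}{1-\beta}\le34(\ell+1),$$
so $Y\le136(\ell+1)$ with probability at least $3/4$.

If also $|\mathcal C|<s/2$, then every $u_t$ lies in $B_{a(u_t)}$. Cauchy–Schwarz then gives $N\ge(\ell+1)^2/Y>s/n$, a contradiction. Hence $|\mathcal C|\ge s/2$ with probability at least $3/4$, and $\mathbb E|\mathcal C|\ge3s/8$.

Comparing with (7) and using $\ell\le137s/n$, we find $K^2\ge n/(316\cdot137)$. Since $n$ is of order $k/\alpha^2$, part (a) follows. $\blacksquare$

### E. Proof of Theorem 2(b)

It suffices to take $d=k$, since additional coordinates can be required to vanish. We may assume that $k\ge2^{16}$. Put $r=\lceil5\log_2k\rceil$, and let $D$ be the largest power of two with $48Dr\le k$. Set $n=\lfloor D/(96\alpha^2)\rfloor$.

If $n<2\log_2k$, then $\sqrt k/\alpha=O(\log k)$ and the claim follows from $K\ge1$. Otherwise put $q=4\lceil4k/n\rceil$, so that
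$$16k/n\le q\le32k/n\le k.$$

**Hashing words.** An *item* is a pair $(J,\sigma)$, where $J$ is a dyadic interval of $[D]$ and $\sigma\in[q]^J$. Give each item $r$ independent uniform cells of $[k]$. For a word $u\in[q]^D$, let $V(u)$ be the union of the cells of its items $(J,u_J)$. Then $|V(u)|\le2Dr\le k/24$. With positive probability, both of the following hold.

> (H1) If $U\subset[k]$ and $|U|\le k/2$, then at most $k$ words satisfy $V(u)\subset U$.
>
> (H2) If $u$ and $a$ differ in at least $D/2$ positions, then $|V(a)\setminus V(u)|\ge Dr/4$.

For (H1), fix $U$. Call an item *accepted* if its cells, and the cells of all its dyadic restrictions, lie in $U$. A singleton interval has at most $q\le k$ accepted items.

Suppose that both halves of an interval have at most $k$ accepted items. The interval then has at most $k^2$ candidates, each accepted independently with probability at most $2^{-r}\le k^{-5}$. More than $k$ are accepted with probability at most $k^{-3k}$. A union bound over $U$ and the intervals shows that (H1) fails with probability at most $2D\,2^kk^{-3k}$.

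For (H2), reveal $V(u)$, and then reveal the $Dr/2$ cells of $D/2$ singleton items on which $a$ differs from $u$. Each draw repeats an earlier cell with conditional probability at most $3Dr/k\le1/16$. At least half of the draws are repeats with probability at most
$$2^{Dr/2}16^{-Dr/4}\le k^{-5D/2}.$$
There are at most $k^{2D}$ pairs of words, so (H2) fails with probability at most $k^{-D/2}$. Fix cells satisfying both properties.

**A code.** For each choice of the last $D-n$ symbols, choose the first $n$ symbols independently and uniformly. Call the resulting words *codewords*. Any $j$ distinct words are all codewords with probability at most $q^{-nj}$.

By (H1), a fixed $U$ of size at most $k/2$ contains $V(a)$ for at least $q/4$ codewords with probability at most
$$(kq^{-n})^{q/4}\le2^{-nq/8}\le2^{-2k}.$$
We can therefore fix a code such that:

> (H3) Every set containing $V(a)$ for at least $q/4$ distinct codewords $a$ has more than $k/2$ elements.

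**The pattern.** Let $\Sigma$ consist of the vectors that vanish on $V(a)$ for some codeword $a$. Let $x(u)$ be the indicator of $[k]\setminus V(u)$.

Rewriting the first $n$ symbols turns $u$ into a codeword and changes at most $2n+\log_2D+1\le3n$ items. Hence $\delta(x(u))^2\le3rn$. If $u$ and $u'$ differ in one symbol, then $\|x(u)-x(u')\|^2\le2r\log_2k$.

**Neighbors select different codewords.** Fix a rule, and let $a(u)$ be the first codeword such that $P(x(u))$ vanishes on $V(a(u))$. Then
$$|V(a(u))\setminus V(u)|\le\|P(x(u))-x(u)\|^2.$$
By (H2) and Markov's inequality, $a(u)$ differs from $u$ in at least $D/2$ positions with probability at most $12n\alpha^2/D\le1/8$.

Draw a word $u$ and a position $j$ uniformly, independently of the seed. For $v\in[q]$, let $u^v$ be $u$ with its $j$-th symbol set to $v$. Let $N$ count the values $v$ with $a(u^v)_j=v$. The codewords counted are distinct, because their $j$-th symbols differ.

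For uniform $v$, the pair $(u^v,j)$ is uniform. Hence $\mathbb EN\ge7q/16$. Since $N\le q$, we have $N\ge q/4$ with probability at least $1/4$.

**Counting zeros.** Let $U$ be the union of the zero sets of the vectors $P(x(u^v))$. By (H3),
$$\mathbb E|U\setminus V(u)|\ge\frac14\Big(\frac k2-\frac k{24}\Big)\ge\frac k9 .$$
On each coordinate of $U\setminus V(u)$, the vector $x(u)$ equals one and some $P(x(u^v))$ equals zero. Therefore
$$|U\setminus V(u)|\le2\|x(u)-P(x(u))\|^2+2\sum_v\|P(x(u))-P(x(u^v))\|^2 .$$
Taking expectations gives
$$k/9\le6\alpha^2rn+4qK^2r\log_2k .$$
The first term on the right is at most $k/768$. Since $q\le32k/n$, we conclude that $K^2\ge n/(1280\,r\log_2k)$. This is of order $k/(\alpha^2\log^3k)$. $\blacksquare$

### F. Proof of Theorem 3

Let $\kappa=8\ln(2d)$. The seed consists of independent variables $\xi_i$ with density $\frac12e^{-|v|}$. Define
$$Z_i=\kappa\ln|x_i|+\xi_i,\qquad \Theta_i=\max_{\text{circuits }S\ni i}\ \min_{j\in S\setminus\{i\}}Z_j,$$
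with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Return $P(x)_i=x_iM_i$, where $M_i$ is $Z_i-\Theta_i$ clipped to $[0,1]$. If $x_i=0$, return zero in that coordinate.

The element of a circuit with the smallest $Z_i$ is removed, so the support is independent. The threshold $\Theta_i$ is the level at which the other elements, taken in decreasing order, first span $i$. It can be found with $O(d)$ independence tests.

For each seed, $P$ is continuous and $|P(x)|\le|x|$. By dominated convergence, and by splitting segments at the coordinate hyperplanes, it suffices to work in one open orthant.

**Error.** Almost surely, $B=\{i:Z_i>\Theta_i\}$ is the greedy basis. Its complement minimizes $\sum_{i\notin B}x_i^2e^{2\xi_i/\kappa}$ over all independent sets. A unit shift changes the density of $\xi_i$ by a factor of at most $e$, and $\Theta_i$ does not depend on $\xi_i$. Hence $\Pr(M_i<1)\le e\Pr(i\notin B)$, and Jensen's inequality gives
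$$\mathbb E\|P(x)-x\|^2\le e\,\delta(x)^2\,\mathbb Ee^{4\|\xi\|_\infty/\kappa}\le e\,\delta(x)^2\Big(\sum_i\mathbb Ee^{|\xi_i|/2}\Big)^{8/\kappa}=e^2\delta(x)^2 .$$

**Distortion.** For $i\ne j$, put $p_{ij}=\Pr(\Theta_i=Z_j,\ 0<Z_i-Z_j<1)$. Then $\sum_jp_{ij}\le1$.

Let $\pi_{ij}(z)$ be the probability that $\{l\ne i,j:Z_l>z\}$ does not span $i$, but does so after $j$ is added. By the exchange property, $\pi_{ij}=\pi_{ji}$. If $f_j$ is the density of $Z_j$, then
$$p_{ij}=\int f_j(z)\Pr(z<Z_i<z+1)\,\pi_{ij}(z)\,dz .$$
This is within a factor $e$ of the symmetric quantity $\int f_if_j\pi_{ij}$. Thus $p_{ij}\le e^2p_{ji}$, and $\sum_ip_{ij}\le e^2$.

If $|x_i|>e|x_j|$, Markov's inequality for $e^{(\xi_j-\xi_i)/2}$ gives $p_{ij}\le3|x_j/x_i|^{\kappa/2}$, so $p_{ij}x_i^2/x_j^2\le1/d$. It follows that $\sum_ip_{ij}x_i^2/x_j^2\le e^4+1$ for each $j$. Therefore
$$\mathbb E\sum_ix_i^2\dot M_i^2=\kappa^2\sum_{i\ne j}p_{ij}\,x_i^2\Big(\frac{\dot x_i}{x_i}-\frac{\dot x_j}{x_j}\Big)^2\le2\kappa^2(e^4+2)\|\dot x\|^2 .$$
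Adding the term $\dot x\odot M$ and integrating along the segment gives $K\le1+11\kappa$. $\blacksquare$

### G. Proof of Corollary 1

Part (a) follows from (1) and the triangle inequality.

For (b), the compensated gradient differs from $\nabla\mathcal L(P_t(x^t))$ by at most $\zeta_t$. The current seed is independent of $(x^t,\bar x^t)$, so smoothness and (1) give
$$\|x^{t+1}-\bar x^{t+1}\|_{L^2}\le(1+\eta LK)\|x^t-\bar x^t\|_{L^2}+\eta\zeta_t.$$
Iterating proves the claim.

For (c), take $\rho=\|x-y\|$ and compare $Q$ with both $P(x)$ and $P(y)$. $\blacksquare$
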